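\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\lil}{lil}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Opt}{\mathsf{Opt}_{\mu}}
\newcommand{\Ovfit}{\mathsf{Ovfit}_{\mu}}
\newcommand{\Gst}{G_{\star}}
\newcommand{\Gpf}{\widehat{G}_{\mathrm{PF}}}
\newcommand{\Lbar}{\overline{L}}
\newcommand{\Nt}{\widetilde{N}}
\newcommand{\pt}{\widetilde{p}}
\newcommand{\ub}{\overline{u}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\one}{\mathbf{1}}

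\title{A Short Proof of the Oracle Inequality\\ for Prefiltered Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the oracle inequality of Simchowitz, Boczar and Recht for prefiltered least squares, the result behind their guarantees for learning marginally stable linear systems. The original argument controls all linear filters at once, using a hierarchy of nets and generic chaining for self-normalized martingales. We instead average a likelihood ratio over a Gaussian filter. The average can be computed exactly, and both terms of the estimation error appear in its exponent. Markov's inequality and a union bound then give the theorem, with a slightly better dependence on the input dimension. We also correct a misprinted failure probability in the original statement.
\end{abstract}

\section{Introduction}

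A linear system with an eigenvalue on the unit circle does not forget its past. Its outputs can grow with time, and the effect of the most recent inputs is then buried under the effect of all earlier ones. A classical remedy is to predict each output from older outputs, subtract the prediction, and regress what remains on the recent inputs.

Simchowitz, Boczar and Recht~\cite{SBR} proved that this procedure performs nearly as well as if the best linear predictor had been known in advance. The difficulty is that the predictor is fitted to the whole trajectory. Its residuals depend on future inputs, so martingale inequalities do not apply to them directly. The proof in~\cite[Appendices D--F]{SBR} therefore begins with a fixed predictor. That case uses an extension of Talagrand's chaining theorem and an entropy estimate for a Toeplitz norm. A hierarchy of nets then makes the bound uniform over predictors, and a separate argument bounds the size of the fitted one.

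This paper proves the same inequality without these steps. We use the fact that integrating a Gaussian function gives the same result as maximizing it, up to a determinant. Integration over predictors preserves the mean of a martingale, while maximization over predictors is exactly ridge regression. So a single integral takes us from a fixed predictor to the fitted one. Apart from the usual nets of the sphere, the only external tool is the matrix Bernstein inequality, which we use to check that the inputs are well conditioned.

\subsection{Problem Statement}\label{sec:problem}

We work in the semi-parametric model of~\cite{SBR}. Fix a horizon $T\ge1$, times $1\le N_1\le N/10$, and a filtration $(\F_t)$. The inputs $u_t\in\R^p$, defined for $t>N_1-T$, are $\F_t$-measurable with $u_t\mid\F_{t-1}\sim\mathcal N(0,I_p)$. In particular they are independent. Let $\ub_t\in\R^{Tp}$ be the concatenation of $u_t,\dots,u_{t-T+1}$. For $N_1\le t\le N$ we observe outputs $y_t\in\R^m$ and features $k_t\in\R^{\Lbar}$, with $\Lbar\ge1$, such that
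\begin{equation}\label{eq:model}
y_t=\Gst\ub_t+\bdel_t,\qquad \bdel_t\text{ and }k_t\text{ are }\F_{t-T}\text{-measurable}.
\end{equation}
Nothing else is assumed about $\bdel_t$ or $k_t$. The goal is to estimate $\Gst\in\R^{m\times Tp}$.

Let $Y,U,K,\Delta$ be the matrices with rows $y_t^\top,\ub_t^\top,k_t^\top,\bdel_t^\top$. Each has $\Nt=N-N_1+1$ rows, and $Y=U\Gst^\top+\Delta$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lesssim$ hides a universal constant. We set $\log_+x=\max\{1,\log x\}$ and $\lil x=\log_+\log_+x$.

\subsection{Prefiltered Least Squares (PF-LS)}

Given $\mu>0$, the estimator is computed in two stages:
\begin{align}
\phi_{\mathsf{rdg}}&=\argmin_{\phi\in\R^{m\times\Lbar}}\ \|Y-K\phi^\top\|_{\mathrm F}^2+\mu^2\|\phi\|_{\mathrm F}^2,\label{eq:ridge}\\
\Gpf&=\argmin_{G\in\R^{m\times Tp}}\ \|Y-K\phi_{\mathsf{rdg}}^\top-UG^\top\|_{\mathrm F}^2.\notag
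\end{align}
Its benchmark is the cost of the best filter in hindsight, the random variable
\[
\Opt=\min_{\phi\in\R^{m\times\Lbar}}\ \|\Delta-K\phi^\top\|+\mu\|\phi\|.
\]

\begin{thm}[Oracle Inequality of \cite{SBR}, Informal]
Once $N$ exceeds $Tp$ by a polylogarithmic factor, with high probability
\[
\|\Gpf-\Gst\|\le\frac{\Opt+\Ovfit+\mu}{N}\cdot\widetilde{\mathcal O}\Big(\sqrt{T(p+m+\Lbar)}\Big),
\]
where $\Ovfit=\|\Gst\|\cdot\widetilde{\mathcal O}\big(\sqrt{T(p+\Lbar)}\big)$ and $\widetilde{\mathcal O}$ suppresses logarithmic factors.
\end{thm}

Theorem~\ref{thm:main} is the precise version, with every logarithm of~\cite[Theorem 3.3]{SBR} accounted for.

\subsection{Organization}

Section~\ref{sec:lti} recalls what the inequality gives for linear systems. Section~\ref{sec:oracle} states it precisely, Section~\ref{sec:proof} contains the entire proof, and Section~\ref{sec:related} discusses earlier work. The appendices treat two secondary results that the proof does not use: the corollary for linear systems, and an example showing that the misprint must be corrected.

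\section{Rates for Learning LTI Systems}\label{sec:lti}

The main instance of \eqref{eq:model} is the linear time-invariant (LTI) system
\[
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+Du_t+D_zz_t,
\]
with hidden state $x_t\in\R^n$, deterministic $x_1$, and $\F_{t-T}$-measurable noises $w_t,z_t$. Here $\Gst=[D\mid CB\mid\dots\mid CA^{T-2}B]$. We let $k_t$ be the concatenation of $y_{t-T},y_{t-2T},\dots,y_{t-LT}$ and take $N_1=LT+1$. The following is a form of~\cite[Corollary 2.2(a,b)]{SBR}, proved in Appendix~\ref{app:lti}.

\begin{cor}[Marginally Stable Systems]\label{cor:lti}
Suppose that $A$ has spectral radius at most $1$, that $L\ge n$ and $1\le\mu\le\sqrt N$, and let $N$ and $\delta_U$ be as in Lemma~\ref{lem:cond}. Put $S=\|x_1\|^2+\sum_{t=1}^N(\|u_t\|^2+\|w_t\|^2+\|z_t\|^2)$ and fix $\beta>0$. With probability at least $1-N^{-10}-\delta_U-\Pr[S>\beta N]$,
\[
\Opt\le\mathsf C\sqrt N\qquad\text{and}\qquad\|\Gpf-\Gst\|\le\mathsf C\sqrt{\log(N)/N},
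\]
where $\mathsf C$ depends only on $T,L,\beta$ and the system matrices.
\end{cor}

The finer bounds on $\Opt$ in~\cite{SBR}, by phase rank and strong observability, are independent of the oracle inequality. We do not revisit them.

\section{Oracle Inequality for Prefiltered Least Squares}\label{sec:oracle}

We begin with an exact formula for the error. Put
\[
V=K^\top K+\mu^2I,\qquad P=KV^{-1}K^\top,\qquad Q=I-P,\qquad \gamma=\tfrac12\log\det(I+\mu^{-2}KK^\top).
\]
Completing the square gives, for all $y\in\R^{\Nt}$ and $\theta\in\R^{\Lbar}$,
\begin{equation}\label{eq:square}
\|y-K\theta\|^2+\mu^2\|\theta\|^2=y^\top Qy+\big\|V^{1/2}(\theta-V^{-1}K^\top y)\big\|^2.
\end{equation}
In particular $0\preceq P\preceq I$. Applying \eqref{eq:square} to each column in \eqref{eq:ridge} shows that the first stage leaves the residual $QY$. Hence, when $U^\top U$ is invertible,
\begin{equation}\label{eq:error}
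(\Gpf-\Gst)^\top=(U^\top U)^{-1}\big(U^\top Q\Delta-U^\top PU\,\Gst^\top\big).
\end{equation}
Taking $y=\Delta v$ and $\theta=\phi^\top v$ in \eqref{eq:square}, where $\phi$ attains $\Opt$, also gives
\begin{equation}\label{eq:opt}
v^\top\Delta^\top Q\Delta v\le\Opt^2\,\|v\|^2\qquad\text{for all }v\in\R^m.
\end{equation}
The next two results bound the random matrices in \eqref{eq:error}.

\begin{lem}[Conditioning]\label{lem:cond}
Let $\calE=\{U^\top U\succeq\frac N6I\}$. If $N\ge10T$, then $\Pr[\calE^c]\le Tp\,e^{-N/(54Tp)}$. In particular, if
\begin{equation}\label{eq:sample}
N\ge c\,Tp\log^2(2Tp)\log^2(2Np)
\end{equation}
with $c=108$, then $\Pr[\calE^c]\le\delta_U:=(2Np)^{-\log^2(2Tp)\log(2Np)}$.
\end{lem}

\begin{prop}[The Two Error Terms]\label{prop:terms}
Fix $\delta\in(0,1)$ and $\kappa>0$, and put
\[
\ell=p+\log(T/\delta)+\gamma,\qquad d=\ell+m+\lil(\Opt/\kappa).
\]
With probability at least $1-\delta$, both of the following hold:
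\[
\text{(a)}\quad\|U^\top PU\|\le24\,T\ell,\qquad\qquad
\text{(b)}\quad\|U^\top Q\Delta\|\le44\,(\Opt+\kappa)\sqrt{Td}.
\]
\end{prop}

\subsection{Statement of the Oracle Inequality}

The bound of~\cite{SBR} is written in terms of\footnote{At $T=p=1$ the formula for $\pt$ vanishes. We read it as $1$, the value given by the chaining bound in~\cite[Appendix E]{SBR}.} $\pt=p\min\{T,\log^2(eTp)\log^2(Tp)\}$ and
\begin{align*}
\Ovfit(\delta)&=\|\Gst\|\min\Big\{\sqrt N,\sqrt{T\big(\log\tfrac1\delta+\pt+\gamma\big)}\Big\},\\
\deff(R)&=\pt+m+\lil(R/\mu)+\Lbar\log_+\big(R+\sqrt N\|K\|/\mu^2\big).
\end{align*}

\begin{thm}[PF-LS Oracle Inequality]\label{thm:main}
Fix $\mu>0$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta-\Pr[\calE^c]$, which is at least $1-\delta-\delta_U$ under \eqref{eq:sample}.
\begin{enumerate}
\item[(a)] For any fixed $\kappa>0$, with $\ell$ and $d$ as in Proposition~\ref{prop:terms},
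\[
\|\Gpf-\Gst\|\lesssim\frac{\Opt+\|\Gst\|\min\{\sqrt N,\sqrt{T\ell}\}+\kappa}{N}\,\sqrt{Td}.
\]
\item[(b)] With $R=\Opt+\Ovfit(\delta)$,
\[
\|\Gpf-\Gst\|\lesssim\frac{R+\mu}{N}\sqrt{T\big(\log\tfrac1\delta+\deff(R)\big)}.
\]
\end{enumerate}
\end{thm}

Part (b) is~\cite[Theorem 3.3]{SBR}. It follows from part (a), which is slightly sharper because it has $p+\log T$ in place of $\pt$.

\medskip\noindent\textbf{The failure probability.} In~\cite{SBR}, $\delta_U$ is a bound, quoted from~\cite{OO}, on the probability that $\frac N2I\preceq U^\top U\preceq2NI$ fails. Any such bound also bounds $\Pr[\calE^c]$ and can be used in Theorem~\ref{thm:main}. However, the exponent printed in~\cite{SBR} has $\log^2(2Np)$ where ours has $\log(2Np)$. This is a misprint: the single power is the one in the underlying result~\cite[Theorem 1.1]{KMR} and in the use of the same lemma in~\cite{TP}. Appendix~\ref{app:misprint} shows that the theorem is false with the printed exponent. Lemma~\ref{lem:cond} does give the printed value if \eqref{eq:sample} is strengthened by one factor of $\log(2Np)$.

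\section{Proof of the Oracle Inequality}\label{sec:proof}

Split the input matrix by lag: $U=[U_0\mid\dots\mid U_{T-1}]$, where $U_j$ has rows $u_{t-j}^\top$. The following identity contains both $U_j^\top PU_j$ and $\Delta^\top QU_j$.

\begin{lem}[Gaussian Average over Filters]\label{lem:identity}
Fix $0\le j<T$, a unit vector $h\in\R^p$, and any $v\in\R^m$. With $g=U_jh$ and $b=\Delta v$,
\[
\E\exp\Big(\tfrac12\,g^\top Pg+b^\top Qg-\tfrac12\,b^\top Qb-\gamma\Big)=1.
\]
\end{lem}

\begin{proof}
Fix $\theta\in\R^{\Lbar}$ and let $a=b+K\theta$. Since $j<T$, the entry $a_t=v^\top\bdel_t+\theta^\top k_t$ is $\F_{t-j-1}$-measurable, as are all earlier entries of $a$ and $g$. Given $\F_{t-j-1}$, the entry $g_t=h^\top u_{t-j}$ is standard normal. Conditioning successively,
\[
1=\E\prod_te^{a_tg_t-a_t^2/2}=\E\exp\Big(\tfrac12\|g\|^2-\tfrac12\|g-b-K\theta\|^2\Big).
\]
Integrate this against the $\mathcal N(0,\mu^{-2}I)$ density in $\theta$ and use Tonelli's theorem. By \eqref{eq:square} with $y=g-b$, the integral over $\theta$ equals
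\[
\mu^{\Lbar}(\det V)^{-1/2}\exp\Big(\tfrac12\|g\|^2-\tfrac12(g-b)^\top Q(g-b)\Big).
\]
The prefactor is $e^{-\gamma}$. Expanding the exponent and using $I-Q=P$ gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:terms}}

Let $\mathcal H$ and $\mathcal V$ be $\frac14$-nets of the unit spheres of $\R^p$ and $\R^m$, of sizes at most $9^p$ and $9^m$. For matrices $M$ of the appropriate shape, $\|M\|\le2\max_{h\in\mathcal H}\|Mh\|$ and $\|M\|\le2\max_{v\in\mathcal V,h\in\mathcal H}v^\top Mh$; see~\cite[Sections 4.2 and 4.4]{Ver}. Since $UU^\top=\sum_jU_jU_j^\top$, we also have
\begin{equation}\label{eq:lags}
\|MU\|^2\le\sum_{j<T}\|MU_j\|^2.
\end{equation}

\noindent\textbf{Part (a).} Take $v=0$ in Lemma~\ref{lem:identity}. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
\[
\tfrac12\|P^{1/2}U_jh\|^2\le\gamma+\log(2T9^p/\delta)\le3\ell\qquad\text{for all }j<T,\ h\in\mathcal H.
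\]
Thus $\|P^{1/2}U_j\|^2\le24\ell$, and \eqref{eq:lags} gives (a).

\medskip\noindent\textbf{Part (b).} Let $\lambda_i=e^i/\kappa$ for $i\in\mathbb Z$. Apply Lemma~\ref{lem:identity} to $\lambda_iv$ with $v\in\mathcal V$, drop the term $g^\top Pg\ge0$, and use \eqref{eq:opt}. Since $\sum_i(1+i^2)^{-1}<4$, Markov's inequality and a union bound show that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:grid}
\lambda_i\,v^\top\Delta^\top QU_jh\le\tfrac12\lambda_i^2\Opt^2+\Big(\gamma+\log\frac{8T9^{p+m}}{\delta}\Big)+\log(1+i^2)
\end{equation}
for all $i\in\mathbb Z$, $j<T$, $v\in\mathcal V$ and $h\in\mathcal H$. On this event, choose the largest $i$ with $\lambda_i\le\sqrt d/(\Opt+\kappa)$. Then
\[
|i|\le1+\tfrac12\log d+\log(1+\Opt/\kappa)\le3e^d,
\]
because $\log(1+x)\le2\log_+x\le2e^{\lil x}$. As $d\ge3$, the three terms on the right of \eqref{eq:grid} are at most $d/2$, $4d$ and $3d$. Hence $\|\Delta^\top QU_j\|\le16d/\lambda_i\le16e(\Opt+\kappa)\sqrt d$, and \eqref{eq:lags} gives (b).\qed

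\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Part (a).} On $\calE$, the norm of $(U^\top U)^{-1}U^\top P^{1/2}$ is at most $\frac6N\|P^{1/2}U\|$. It is also at most $\sqrt{6/N}$, because $P\preceq I$. So \eqref{eq:error} gives
\[
\|\Gpf-\Gst\|\le\frac6N\Big(\|U^\top Q\Delta\|+\|\Gst\|\min\big\{\sqrt N,\|P^{1/2}U\|\big\}\,\|P^{1/2}U\|\Big).
\]
Now insert Proposition~\ref{prop:terms} and use $\ell\le d$.

\medskip\noindent\textbf{Part (b).} This is a deterministic comparison of the two bounds. Take $\kappa=\min\{1,\mu\}$ in (a), and put $s=R+\kappa$ and $q=R+\sqrt N\|K\|/\mu^2$. Since $p+\log T\lesssim\pt$, the numerator in (a) is $\lesssim s$. It therefore suffices to show that
\[
s^2d\lesssim(R+\mu)^2\big(\log\tfrac1\delta+\deff(R)\big).
\]
We have $s\le R+\mu$ and $\lil(\Opt/\kappa)\le\max\{\lil(R/\mu),\log_+q\}$, which handles every term of $d$ except $\gamma$. For that term, $\|K\|/\mu\le q\mu$ and $s\le1+q$ give $1+\|K\|/\mu\le(1+q)^2e^{\mu/s}$. Hence
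\[
s^2\gamma\le s^2\Lbar\log(1+\|K\|/\mu)\le\Lbar\big(2s^2\log(1+q)+s\mu\big)\le5(R+\mu)^2\,\Lbar\log_+q,
\]
as required.\qed

\subsection{Proof of Lemma~\ref{lem:cond}}

We use the matrix Bernstein inequality~\cite[Theorem 1.4]{Tropp}: if $X_i$ are independent symmetric $k\times k$ matrices with $\E X_i=0$, $X_i\preceq\tau I$ almost surely, and $\|\sum_i\E X_i^2\|\le\sigma^2$, then for $x\ge0$,
\[
\Pr\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge x\Big]\le k\exp\Big(-\frac{x^2/2}{\sigma^2+\tau x/3}\Big).
\]
Choose $J=\lfloor\Nt/(2T)\rfloor\ge N/(3T)$ intervals $\mathcal I_i$ of length $T$ in $[N_1,N]$, separated by gaps of length $T$. The matrices $X_i=TI-\sum_{t\in\mathcal I_i}\ub_t\ub_t^\top$ are independent and centered, and $X_i\preceq TI$. The covariance $\Sigma_{st}=\E\,\ub_s\ub_t^\top$ is a shift matrix, with norm at most $1$ and with trace zero unless $s=t$. By the Gaussian fourth moment formula,
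\[
\|\E X_i^2\|=\Big\|\sum_{s,t\in\mathcal I_i}\big(\Sigma_{st}^2+\tr(\Sigma_{st})\Sigma_{st}\big)\Big\|\le T^2+T^2p\le2T^2p.
\]
Take $x=JT/2$. Then $U^\top U\succeq JT\,I-\sum_iX_i\succeq\frac N6I$, except with probability $Tp\,e^{-J/(18p)}$. This proves the first claim. For the second, let $\Lambda=\log^2(2Tp)\log^2(2Np)$. Since $N\ge10N_1\ge10$, we have $\Lambda\ge\log(2Tp)$. So \eqref{eq:sample} gives $N\ge10T$ and $\Pr[\calE^c]\le Tp\,e^{-2\Lambda}\le e^{-\Lambda}=\delta_U$.\qed

\section{Related Work}\label{sec:related}

The model, the estimator and Theorem~\ref{thm:main}(b) are due to Simchowitz, Boczar and Recht~\cite{SBR}, who built on the analysis of stable systems by Oymak and Ozay~\cite{OO}. We know of no other proof of the oracle inequality. From their argument we keep the comparison of ridge regression with $\Opt$ one direction at a time, which is \eqref{eq:opt}, and the standard use of a geometric grid to obtain an iterated logarithm. Their proof also yields a bound that is uniform over all filters. Ours neither needs nor supplies that intermediate result. Bakshi, Liu, Moitra and Yau~\cite{BLMY} later obtained polynomial guarantees for marginally stable systems with a different estimator, citing the difficulty of analyzing the regression step directly.

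Integrating an exponential martingale against a prior is the method of mixtures of Robbins and Siegmund~\cite{RS}, developed for vector martingales in~\cite{PLS,APS}; see~\cite{Tutorial} for its use in system identification. The splitting by lags is from Tsiamis and Pappas, and Proposition~\ref{prop:terms}(a) is, up to the constant, a case of their cross-term bound~\cite[Theorem 3]{TP}. That bound cannot be applied to $Q\Delta$, whose rows are not predictable. Our step is to integrate over the filter alone and keep $\Delta v$ as an offset, so that $Q\Delta$ appears in the exponent. An asymptotic precursor is the work of Lai and Wei~\cite{LW}, who gave almost sure bounds for the inner product of martingale noise with the residual of one predictable regressor on others.

Lower bounds on $U^\top U$ are well known. The one in~\cite{OO} rests on the chaining bound of Krahmer, Mendelson and Rauhut~\cite{KMR}. Fourier arguments appear in~\cite{DMR,Lee}, and a blocking argument in~\cite{Tutorial}. We claim no novelty for Lemma~\ref{lem:cond}, and include its proof so that no part of the argument depends on chaining.

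\appendix

\section{Proof of Corollary~\ref{cor:lti}}\label{app:lti}

We use the Cayley--Hamilton filter, as in~\cite[Section 4]{SBR}. Let $f(z)=z^n+f_1z^{n-1}+\dots+f_n$ be the characteristic polynomial of the power $A^T$, and let $\phi=-[f_1I\mid\dots\mid f_nI\mid0]$. Then
\[
\bdel_t-\phi k_t=y_t+f_1y_{t-T}+\dots+f_ny_{t-nT}-\Gst\ub_t.
\]
Unroll the dynamics from time $t-nT$. The coefficient of $x_{t-nT}$ is $Cf(A^T)=0$, so the right side is a fixed linear function of the inputs and noises at times $t-nT,\dots,t$. Hence $\Opt\le\mathsf C(\sqrt S+\mu)$. The Jordan form gives $\|A^t\|\le\mathsf CN^{n-1}$ for $t\le N$, so $\|K\|\le\mathsf CN^n\sqrt S$. When $S\le\beta N$ we therefore have $\Opt\le\mathsf C\sqrt N$ and $\gamma\le\mathsf C\log N$. Apply Theorem~\ref{thm:main}(a) with $\kappa=1$ and $\delta=N^{-10}$.\qed

\section{Lower Bound on the Failure Probability}\label{app:misprint}

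\begin{prop}
Theorem~\ref{thm:main}(b) is false under \eqref{eq:sample} if $\delta_U$ is replaced by $\delta_U'=(2Np)^{-\log^2(2Tp)\log^2(2Np)}$, whatever the values of $c\ge1$ and of the implied constant.
\end{prop}

\begin{proof}
Take $p=m=\Lbar=\mu=1$, $\Gst=0$, $k_t=0$, $\bdel_t=1$, $N_1=T$ and $N=T\lceil2c\log^4T\rceil$. Fix a large integer $r$ and let $T\to\infty$ through multiples of $r$, so that \eqref{eq:sample} eventually holds. For $\delta=r^{-3rN/T}$ we have $\delta_U'=o(\delta)$, and the right side of Theorem~\ref{thm:main}(b) is $\lesssim\sqrt{r\log r}$. It suffices to show that $\|\Gpf\|\gtrsim r$ with probability at least $\frac12r^{-2rN/T}$.

Cut $\{1,\dots,N\}$ into $rN/T$ blocks of length $T/r$. Write $u_t=a_t+\xi_t$, where $a_t$ is the average of the inputs over the block of $t$. The block averages are independent $\mathcal N(0,r/T)$ variables, independent of $\xi$. Let $\eta=44/(r\sqrt T)$. For large $r$, all of them lie in $[\eta,2\eta]$ with probability at least $r^{-2rN/T}$. Condition on this event, and write $U=U_a+U_\xi$ accordingly.

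For a fixed sequence $f$, the variance of $\sum_tf_t\xi_t$ is the squared distance from $f$ to its block averages. Let $h=(\sin(\pi j/T))_{0\le j<T}$. Extended by zero, any shift of $h$ varies by at most $\pi/r$ within a block, and the blocks meeting its support have total length at most $3T$. So each entry of $U_\xi h$ has variance at most $30T/r^2$. Each entry of $U_\xi^\top\one$ is a sum of $\xi_t$ over an interval. Only the two end blocks contribute, so its variance is at most $2T/r$. By Markov's inequality, with probability at least $\frac12$,
\[
\|U_\xi h\|\le\tfrac14\eta T\sqrt{\Nt}\qquad\text{and}\qquad\|U_\xi^\top\one\|\le3T.
\]
Since $T/2\le\sum_jh_j\le T$, the entries of $U_ah$ lie in $[\eta T/2,2\eta T]$. For large $T$ it follows that
\[
\one^\top Uh\ge\tfrac14\eta T\Nt,\qquad\|Uh\|\le\tfrac94\eta T\sqrt{\Nt},\qquad\|U^\top\one\|\le2\eta\Nt\sqrt T+3T\le90\Nt/r.
\]
Finally, $U\Gpf^\top$ is the orthogonal projection of $\one$ onto the range of $U$. Therefore
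\[
\frac{90\Nt}{r}\,\|\Gpf\|\ge\one^\top U\Gpf^\top\ge\frac{(\one^\top Uh)^2}{\|Uh\|^2}\ge\frac{\Nt}{81},
\]
and so $\|\Gpf\|\gtrsim r$.
\end{proof}

\end{document}
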